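# Sampling inequalities with the intrinsic dimension for parametric partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we show that the number of samples needed for an affine-parametric elliptic problem is governed by the intrinsic dimension of its solution set. Suppose that some continuous autoencoder with $m$ latent variables represents all solutions to accuracy $\epsilon$. We prove that $O(\log^m(1/\epsilon))$ samples then determine every linear quantity of interest stably, and every solution linearly, to accuracy $O(\epsilon)$ on any smaller parameter box. The constants do not depend on the number of parameters. No decay of the input field and no smoothness of the solution set are assumed. In particular, we obtain a bound for Kolmogorov widths in terms of nonlinear manifold widths. Both terms of this bound are sharp, and it fails for general holomorphic maps. We also derive an error estimate for a regularized reconstruction from inexact data.

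## 1. Introduction

Uncertain material properties are often described by very many parameters. Surrogate methods rely on the hope that the solutions nevertheless stay close to an object of small dimension. We study this for the model problem

$$-\operatorname{div}\big(a(y,\cdot)\nabla u(y)\big)=G\ \text{ in }\mathcal D,\qquad u(y)|_{\partial\mathcal D}=0,\qquad a(y,x)=a_0(x)+\sum_{j=1}^{N_P}y_j\phi_j(x),\tag{1.1}$$

on a bounded domain $\mathcal D\subset\mathbb R^d$. We write $\mathbb V:=H_0^1(\mathcal D)$, $\|v\|:=\|\nabla v\|_{L^2}$ and $U:=[-1,1]^{N_P}$. Our only assumption is uniform ellipticity, normalized as

$$1\le a(y,x)\le\kappa\quad\text{for } y\in U,\ x\in\mathcal D,\qquad \|G\|_{\mathbb V^\star}\le1 .\tag{1.2}$$

A functional $q\in\mathbb V^\star$ defines the quantity of interest $Q(y):=q(u(y))$. We want to recover it from $N_S$ samples on a box $\theta U$ with fixed $0<\theta<1$.

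Griebel and Rieger [13] place $Q$ in the Hilbert space of a tensor product Szegő kernel and analyze its reconstruction by a sampling inequality. Their bound involves the fill distance in the parameter box, so it is at best of order $\exp(-cN_S^{1/(2N_P)})$. They also observe that the discretized solutions approximately form a semi-algebraic set, and they propose to exploit this by manifold regularization [4]. The geometry does not improve their rate, however, and they name its use as a direction for future work. We ask whether $N_P$ can be replaced by the dimension of the solution set $\mathcal M:=u(U)$.

The exact dimension is of little use here, since it equals $N_P$ whenever $u$ is injective. What matters is the dimension at a given accuracy. We measure it by the manifold width of DeVore, Howard and Micchelli [10],

$$\delta_m:=\inf_{\mathcal E,\mathcal R}\ \sup_{v\in\mathcal M}\|v-\mathcal R(\mathcal E(v))\|,\tag{1.3}$$

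where $\mathcal E:\mathcal M\to\mathbb R^m$ and $\mathcal R:\mathbb R^m\to\mathbb V$ are arbitrary continuous maps. No Lipschitz constant, curvature or reach enters this definition. Its linear counterpart is the Kolmogorov width

$$d_n(\mathcal K):=\inf_{\dim W\le n}\ \sup_{v\in\mathcal K}\operatorname{dist}(v,W).$$

We will show (see Theorem 4.2 and Corollary 4.3) that for all $m,N_S\ge1$ there is a set $\mathbb Y\subset U$ of at most $N_S$ points such that every quantity of interest satisfies

$$\|Q\|_{L^\infty(\theta U)}\le 2\max_{y\in\mathbb Y}|Q(y)|+C\Big(\delta_m+\exp\big(-cN_S^{1/m}\big)\Big)\|q\|_{\mathbb V^\star}.\tag{1.4}$$

Consequently,

$$d_n\big(u(\theta U)\big)\le C\Big(\delta_m+\exp\big(-cn^{1/m}\big)\Big).\tag{1.5}$$

Here $C$ and $c>0$ depend only on $m$, $\kappa$ and $\theta$. Thus, down to the accuracy $\delta_m$, every problem (1.1) is as easy as a problem with $m$ parameters. Conversely, (1.5) bounds the possible gain of nonlinear over linear model reduction for each individual problem. The usual greedy algorithm nearly attains (1.5) without knowing $m$ (Corollary 4.4).

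If $\delta_m$ decays only like $m^{-s}$ with $s>1$, linear spaces still reach the mean square error $\exp(-c\sqrt{\log n})$ (Theorem 4.5). The appendix shows that this rate and both terms in (1.5) are optimal. It also shows that (1.5) is false for general bounded holomorphic maps, so the result cannot be derived from parametric analyticity alone.

Earlier bounds for $d_n(\mathcal M)$ start from a small or compressible *input*. They use few parameters [17], decaying $\phi_j$ [3, 9], or small widths of the set of coefficients [7, 15]. On the nonlinear side, the smallest $m$ with $\delta_m=0$ is studied in [12], and Taylor expansions are used to analyze nonlinear reduced models in [2]. Linear and nonlinear widths can be compared for convex sets, see [14, 16]. For general compact sets, $\delta_m$ does not even control the metric entropy [8]. For learning on singular sets we refer to [18]. We know of no earlier estimate of the form (1.4) or (1.5).

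The difficulty is that $\mathcal M$ may be a thin, twisted ribbon whose widths range over all scales between $\delta_m$ and $1$. Estimates in a single local chart then degenerate. We first prove that $\mathcal M$ is a doubling set away from the boundary of $U$, down to a scale comparable to $\delta_m$. We then fix one linear coordinate of the solution after the other, each at its own scale. Every step costs one factor $\log(1/\epsilon)$ in the number of samples, and the process stops after $m$ steps.

Section 2 compares chords and tangents of $\mathcal M$. Section 3 contains the geometric construction, and Section 4 derives the sampling inequality and the width estimates. Section 5 treats regularized reconstruction from inexact data.

## 2. Basic estimates for the parametric equation

We identify $\mathbb V^\star$ with $\mathbb V$ and write $|h|:=\max_j|h_j|$. The open unit polydisc in $\mathbb C^{N_P}$ is denoted by $\mathbb D$. Equation (1.1) reads $A(y)u(y)=G$, where $A(y)=A(0)+B(y)$ is self-adjoint, $B$ is linear, and

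$$I\le A(y)\le\kappa I\qquad\text{for }y\in U.\tag{2.1}$$

Sections 2–5 use nothing else. They therefore apply to every Galerkin discretization as well, with constants independent of the mesh.

From $2B(h)=A(h)-A(-h)$ we get $\|B(h)\|\le\kappa|h|/2$ for real $h$, and hence $\|B(h)\|\le\kappa|h|$ for complex $h$. For $z\in\overline{\mathbb D}$ the self-adjoint part of $A(z)$ is $A(\Re z)$, so $\|A(z)^{-1}\|\le1$. Thus $u$ is holomorphic on $\mathbb D$ with $\|u\|\le1$. Its derivative is

$$D_yh:=-A(y)^{-1}B(h)u(y).$$

**Lemma 2.1.** *For $y\in U$, $z\in\overline{\mathbb D}$ and all $h$ we have*

$$u(z)-u(y)=-A(z)^{-1}B(z-y)u(y)=A(z)^{-1}A(y)D_y(z-y),\tag{2.2}$$

$$\|D_zh-A(z)^{-1}A(y)D_yh\|\le\kappa|h|\,\|u(z)-u(y)\|,\tag{2.3}$$

$$\|u(z)-u(y)-D_y(z-y)\|\le\kappa|z-y|\,\|D_y(z-y)\|.\tag{2.4}$$

*If $z\in U$, then also*

$$\kappa^{-1}\|D_y(z-y)\|\le\|u(z)-u(y)\|\le\kappa\|D_y(z-y)\|.\tag{2.5}$$

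*Proof.* Subtracting the equations for $u(z)$ and $u(y)$ gives (2.2). The vector in (2.3) equals $-A(z)^{-1}B(h)(u(z)-u(y))$. The operator $A(z)^{-1}A(y)=I-A(z)^{-1}B(z-y)$ is within $\kappa|z-y|$ of the identity, which gives (2.4). For real $z$, this operator and its inverse have norm at most $\kappa$, which gives (2.5). □

We will also use the partial sums $p_\ell(y):=\kappa^{-1}\sum_{i=0}^{\ell}(I-A(y)/\kappa)^iG$ of the Neumann series. They are polynomials of degree at most $\ell$, and

$$\|u(y)-p_\ell(y)\|\le e^{-\ell/\kappa}\qquad\text{for }y\in U.\tag{2.6}$$

## 3. Geometric structure

We fix $m\ge1$ and set

$$U':=\tfrac{1+\theta}{2}\,U,\qquad \varepsilon:=\frac{2\kappa^2(m+1)}{1-\theta}\,\delta_m,\qquad \operatorname{osc}(Z):=\operatorname{diam}u(Z)\quad\text{for }Z\subset U.$$

The first lemma combines the Borsuk–Ulam argument of [10] with a maximal volume argument in the spirit of [16].

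**Lemma 3.1.** *For every $y\in U'$ there is a subspace $E_y\subset\mathbb V$ of dimension at most $m$ such that $\operatorname{dist}(D_yh,E_y)\le\varepsilon|h|$ for all $h\in\mathbb R^{N_P}$.*

*Proof.* We may assume that $D_y$ has rank greater than $m$. Choose $h_1,\dots,h_{m+1}\in U$ which maximize the volume spanned by the vectors $D_yh_i$. Put $E_i:=\operatorname{span}\{D_yh_l:l\ne i\}$. By maximality,

$$\alpha_i:=\operatorname{dist}(D_yh_i,E_i)=\max_{h\in U}\operatorname{dist}(D_yh,E_i).$$

It suffices to show $\alpha:=\min_i\alpha_i\le\varepsilon$. For $h=\sum c_ih_i$ we have

$$\|D_yh\|\ge\alpha\max_i|c_i|\ge\alpha|h|/(m+1).$$

Let $\delta>\delta_m$ and take a pair $\mathcal E,\mathcal R$ in (1.3) with error at most $\delta$. The Borsuk–Ulam theorem yields $h\in\operatorname{span}\{h_i\}$ with $|h|=(1-\theta)/2$ and $\mathcal E(u(y+h))=\mathcal E(u(y-h))$. Hence $\|u(y+h)-u(y-h)\|\le2\delta$. By (2.2) we get first $\|B(h)u(y-h)\|\le\kappa\delta$ and then $\|u(y)-u(y-h)\|\le\kappa\delta$. Now (2.5) gives $\|D_yh\|\le\kappa^2\delta$. Letting $\delta\to\delta_m$ proves $\alpha\le\varepsilon$. □

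This information is local. The next result turns it into a global covering property.

**Proposition 3.2.** *There is a constant $C_0=C_0(\kappa)$ with the following property. Let $\rho>0$, $\rho\ge C_0\varepsilon$ and $L\ge1$. Then every $Z\subset U'$ with $\operatorname{osc}(Z)\le L\rho$ can be partitioned into at most $C_0^{m\lceil\log_2L\rceil}$ sets with oscillation at most $\rho$.*

*Proof.* By iteration it suffices to treat $L=2$. Let $S\subset Z$ be a finite set with $\|u(y)-u(z)\|>\rho/2$ for all distinct $y,z\in S$. We show $\#S\le C_0^m$. A maximal such set then provides the partition.

Put $\eta:=1/(12\kappa^3)$, fix $J\ge3$ with $4\kappa^{3/2}(1-\kappa^{-2})^{J-2}\le1/4$, and require $C_0\ge8\kappa/\eta$. For fixed $y\in S$, consider the vectors

$$B(z-y)u(y)=-A(y)D_y(z-y),\qquad z\in S.$$

By (2.2) they have norm at most $2\kappa\rho$. By Lemma 3.1 they lie within $2\kappa\varepsilon\le\eta\rho/4$ of the space $A(y)E_y$. The ball of radius $2\kappa\rho$ in this space is covered by at most $M:=(1+16\kappa/\eta)^m$ balls of radius $\eta\rho/4$. Thus $y$ divides $S$ into at most $M$ classes such that $\|B(z-z')u(y)\|\le\eta\rho$ whenever $z,z'$ belong to the same class.

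Suppose that $\#S\ge(M+1)^J$. Pick $y_0\in S$, remove it, and keep the largest of the classes defined by $y_0$. Pick $y_1$ in that class and continue in the same way. This produces distinct points $y_0,\dots,y_J$ with

$$\|B(y_J-y_j)u(y_i)\|\le\eta\rho\qquad\text{for }i<j\le J.$$

Write $A_j:=A(y_j)$ and $e_i:=u(y_J)-u(y_i)$. For $i<j$ we have

$$A_j(e_i-e_j)=G-A_ju(y_i)=A_Je_i+B(y_J-y_j)u(y_i).$$

Hence every convex combination $\bar e$ of $e_0,\dots,e_{j-1}$ satisfies

$$\|e_j-(I-A_j^{-1}A_J)\bar e\|\le\eta\rho.\tag{3.1}$$

We now run a preconditioned Richardson iteration inside these convex hulls. Let $\bar e_0:=e_0$ and $\bar e_j:=(1-\kappa^{-1})\bar e_{j-1}+\kappa^{-1}e_j$. By (3.1), $\bar e_j$ differs from $(I-\kappa^{-1}A_j^{-1}A_J)\bar e_{j-1}$ by at most $\eta\rho/\kappa$. The operator $A_j^{-1}A_J$ is self-adjoint for the inner product $\langle A_J\cdot,\cdot\rangle$, and its spectrum lies in $[\kappa^{-1},\kappa]$. In the associated norm we obtain

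$$\|\bar e_j\|_{A_J}\le(1-\kappa^{-2})\|\bar e_{j-1}\|_{A_J}+\eta\rho .$$

Therefore $\|\bar e_j\|\le2\sqrt\kappa(1-\kappa^{-2})^j\rho+\kappa^2\eta\rho$. Using (3.1) once more,

$$\|e_{J-1}\|\le2\kappa\|\bar e_{J-2}\|+\eta\rho\le\rho/4+3\kappa^3\eta\rho=\rho/2 .$$

This contradicts the separation of $S$. Thus $\#S<(M+1)^J\le C_0^m$ for a suitable $C_0(\kappa)$. □

Next we describe sets on which $j$ linear coordinates of the solution have been fixed. For $s>0$ we use the norm

$$\|h\|_{y,s}:=\|D_yh\|+s|h|.$$

We also put $\mu:=(1-\theta)/(2m)$ and $U_j:=(\theta+j\mu)U$, so that $U_0=\theta U$ and $U_m=U'$.

**Definition 3.3.** Let $P$ be an orthogonal projection of rank $j$ in $\mathbb V$, and let $s>0$ and $\Lambda\ge1$. A point $y\in U$ is *$(P,s,\Lambda)$-regular* if the following two conditions hold.

- (R1) $\|h\|_{y,s}\le\Lambda(\|PD_yh\|+s|h|)$ for all $h\in\mathbb R^{N_P}$.
- (R2) There is a $j$-dimensional space $H_y\subset\mathbb R^{N_P}$ such that $\|h\|_{y,s}\le\Lambda\|PD_yh\|$ for all $h\in H_y$.

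A set $Z\subset U_j$ is a *cell of level $j$ with constant $\Lambda$* if, for some such $P$ and $s$, all its points are $(P,s,\Lambda)$-regular, $Pu$ is constant on $Z$, and $\operatorname{osc}(Z)\le\Lambda s$.

The box $\theta U$ is a cell of level $0$, with $P=0$, $s=1$ and $\Lambda=\kappa+1$.

At a regular point, the size of the remaining directions is

$$\tau(y):=\max\{\|D_yh\|:\ |h|\le1,\ PD_yh=0\}.$$

By (R1) we have $\tau(y)\le\Lambda s$. We fix a maximizer $h_y$ and put $H_y^+:=H_y+\mathbb Rh_y$. This space has dimension $j+1$ if $\tau(y)>0$.

By (R2), $PD_y$ maps $H_y$ bijectively onto the range of $P$. Hence every $h$ splits as

$$h=h'+h'',\qquad h'\in H_y,\qquad PD_yh''=0,\qquad\|h'\|_{y,s}\le\Lambda\|PD_yh\|.\tag{3.2}$$

In particular $\tau(y)|h'|\le\Lambda^2\|PD_yh\|$. Since $\|D_yh''\|\le\tau(y)(|h|+|h'|)$, we obtain

$$\|D_yh\|\le2\Lambda^2\|PD_yh\|+\tau(y)|h|\qquad\text{for all }h.\tag{3.3}$$

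If $h=h'+th_y\in H_y^+$, then $|t|\tau(y)\le\|D_yh\|+\|D_yh'\|\le(1+\Lambda)\|D_yh\|$. Therefore

$$\tau(y)|h|\le3\Lambda^2\|D_yh\|\qquad\text{for }h\in H_y^+.\tag{3.4}$$

The scale $\tau(y)$ can be arbitrarily small compared with $s$. The next lemma shows that a part of a cell which is small at scale $s$ has in fact size $O(\tau(y))$. We may thus skip all intermediate scales.

**Lemma 3.4.** *There are $\eta_1\in(0,1]$ and $C_1\ge1$, depending only on $\kappa$ and $\Lambda$, with the following property. Let $y,z$ be $(P,s,\Lambda)$-regular with $Pu(y)=Pu(z)$ and $\Delta:=\|u(z)-u(y)\|\le\eta_1s$. Then*

$$\Delta+\tau(z)\le C_1\tau(y).$$

*Proof.* If $\tau(z)>0$, then $H_z^+$ contains some $h\ne0$ with $PD_yh=0$. By (2.3) it satisfies $\|D_zh\|\le\kappa(\tau(y)+\Delta)|h|$. So (3.4) at $z$ gives

$$\tau(z)\le3\Lambda^2\kappa\,(\tau(y)+\Delta),\tag{3.5}$$

which also holds if $\tau(z)=0$.

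Now split $z-y=w'+w''$ at $y$ as in (3.2). By (2.5) we have $|w'|\le\Lambda\kappa\eta_1$, which we may assume to be at most $1$. Then $|w''|\le3$ and $\|D_yw''\|\le3\tau(y)$. From (2.2) and (2.3) we get

$$\|u(z)-u(y)-D_zw'\|\le\omega:=\kappa|w'|\Delta+3\kappa\tau(y).$$

Since $Pu(z)=Pu(y)$, this implies $\|PD_zw'\|\le\omega$. Applying (3.3) at $z$ and then (3.5), we find

$$\Delta\le(1+2\Lambda^2)\omega+\tau(z)|w'|\le C\tau(y)+C\eta_1\Delta$$

with $C=C(\kappa,\Lambda)$. For $\eta_1\le1/(2C)$ this yields $\Delta\le2C\tau(y)$, and (3.5) completes the proof. □

We can now pass from one level to the next.

**Proposition 3.5.** *For every $\Lambda$ there is $\Lambda^+=\Lambda^+(\Lambda,m,\kappa,\theta)$ with the following property. Let $Z$ be a cell of level $j\le m$ with constant $\Lambda$, and let $k\in\mathbb N$. Then there are at most $\Lambda^+$ subsets of $Z$, called terminal, each with oscillation at most $\Lambda^+\varepsilon$, such that:*

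*(i) If $j=m$, the terminal sets cover $Z$.*

*(ii) If $j<m$, there is a family of at most $\Lambda^+k$ cells of level $j+1$ with constant $\Lambda^+$. For every $y\in Z$ outside the terminal sets there is a holomorphic curve $\gamma_y:\{|\zeta|<2\}\to\mathbb D$ with $\gamma_y(0)=y$. Every closed subinterval of $[-1,1]$ of length $1/k$ contains a point $t$ such that $\gamma_y(t)$ lies in a cell of this family.*

*Proof.* All constants depend only on $\Lambda,m,\kappa,\theta$. We will twice split $Z$ into a bounded number of parts and treat each part separately.

*Step 1: the next scale.* If $\eta_1s<C_0\varepsilon$, we declare $Z$ terminal. Otherwise Proposition 3.2 splits $Z$ into boundedly many parts with oscillation at most $\eta_1s$. Let $Z$ now denote one nonempty part, and put $\sigma:=\sup_Z\tau\le\Lambda s$. Lemma 3.4 gives

$$\sigma/C_1\le\tau(y)\le\sigma\quad\text{for }y\in Z,\qquad\operatorname{osc}(Z)\le C_1\sigma.\tag{3.6}$$

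Let $t_0:=\min\{\mu,1/(8\kappa C_1)\}$. If $\sigma\le\max\{3\Lambda^2,C_0t_0^{-2}\}\varepsilon$, we declare $Z$ terminal.

This always happens for $j=m$. Indeed, if $\tau(y)>0$, the $(m+1)$-dimensional space $H_y^+$ contains some $h\ne0$ with $D_yh\perp E_y$. Lemma 3.1 and (3.4) then give $\tau(y)\le3\Lambda^2\varepsilon$. This proves (i). From now on we have $j<m$ and $t_0^2\sigma>C_0\varepsilon$.

*Step 2: the next coordinate.* For $y\in Z$, the point $y+t_0h_y$ lies in $U'$, and (2.4) gives

$$\|u(y+t_0h_y)-u(y)-t_0D_yh_y\|\le\kappa t_0^2\sigma .$$

The set of all points $y$ and $y+t_0h_y$, with $y\in Z$, has oscillation at most $(C_1+2\kappa)\sigma$. By Proposition 3.2 it splits into boundedly many sets with oscillation at most $t_0^2\sigma$. We classify $y\in Z$ by the pair of sets containing $y$ and $y+t_0h_y$. Two points $y,\tilde y$ of the same class satisfy

$$\|D_yh_y-D_{\tilde y}h_{\tilde y}\|\le(2\kappa+2)t_0\sigma\le\sigma/(2C_1).$$

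Let $Z$ now denote one nonempty class. Fix $\tilde y\in Z$ and put $v:=D_{\tilde y}h_{\tilde y}/\tau(\tilde y)$. Then $\|v\|=1$, $Pv=0$, and by (3.6)

$$\langle v,D_yh_y\rangle\ge\sigma/(2C_1)\qquad\text{for all }y\in Z.\tag{3.7}$$

Put $P^+:=P+\langle v,\cdot\rangle v$. We claim that every $y\in Z$ is $(P^+,\sigma,C_2)$-regular for some constant $C_2\ge1$, with the subspace $H_y^+$. Condition (R1) follows from (3.3). For (R2), let $h=h'+th_y$ with $h'\in H_y$. By (3.2), (3.7) and $\sigma\le\Lambda s$,

$$\|h'\|_{y,\sigma}\le\Lambda^2\|P^+D_yh\|,\qquad\frac{|t|\sigma}{2C_1}\le|\langle v,D_yh\rangle|+\|D_yh'\|\le(1+\Lambda)\|P^+D_yh\|.$$

Since $\|h_y\|_{y,\sigma}\le2\sigma$, the claim follows.

*Step 3: the curves.* Fix $y\in Z$. We complexify all spaces and use the norm $[w]:=\|w\|_{y,\sigma}/\sigma$. It satisfies $|w|\le[w]$ and $[h_y]\le2$. Let $T$ be the inverse of $PD_y|_{H_y}$. Applying (R2) to real and imaginary parts gives $[TP\psi]\le2\Lambda^2\|\psi\|/\sigma$ for all $\psi$. For $[w]<\mu$ define the holomorphic maps

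$$N(w):=u(y+w)-u(y)-D_yw,\qquad\Phi(w):=-TPN(w).$$

By (2.4), $\|N(w)\|\le\kappa\sigma[w]^2$. Hence $[\Phi(w)]\le C_3[w]^2$ with $C_3:=2\Lambda^2\kappa$.

Let $b:=\min\{\mu/4,1/(8C_3)\}$. Then $[\Phi]\le b/2$ on the ball $[w]\le2b$. By Cauchy's estimate, $\Phi$ has Lipschitz constant at most $1/2$ on the ball $[w]\le b$. For $|\zeta|\le b/4$ the equation

$$w=\zeta h_y+\Phi(w)$$

therefore has a unique solution $w(\zeta)$ in this ball, and $[w(\zeta)]\le4|\zeta|$. As the uniform limit of the iteration started at $0$, it is holomorphic in $\zeta$ and real for real $\zeta$. The equation implies $PD_yw=-PN(w)$. Thus

$$Pu(y+w(\zeta))=Pu(y),\qquad\|u(y+w(\zeta))-u(y)-\zeta D_yh_y\|\le16(\kappa+C_3)\sigma|\zeta|^2,\tag{3.8}$$

because the vector in the second formula equals $N(w)+D_y\Phi(w)$.

Let $t$ be real with $|t|\le b/4$, and put $z:=y+w(t)\in U_{j+1}$. By (2.5), $\|u(z)-u(y)\|\le4\kappa\sigma|t|$. Together with (2.3) and $\|A(z)^{-1}A(y)-I\|\le4\kappa|t|$, this gives

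$$\|D_zh-D_yh\|\le4\kappa^2|t|\,\|h\|_{y,\sigma}.$$

If $4\kappa^2|t|\le1/(2C_2)$, this perturbation can be absorbed in the left-hand sides of (R1) and (R2). Moreover $\|h\|_{z,\sigma}\le\frac32\|h\|_{y,\sigma}$. Hence $z$ is $(P^+,\sigma,3C_2)$-regular.

By (3.7), (3.8) and Cauchy's estimate, there is a positive constant $t_1\le\min\{b/8,1/(8\kappa^2C_2)\}$ such that

$$\frac{d}{dt}\langle v,u(y+w(t))\rangle\ge\frac{\sigma}{4C_1}\qquad\text{for }|t|\le t_1.\tag{3.9}$$

We set $\gamma_y(\zeta):=y+w(t_1\zeta)$.

*Step 4: the new cells.* Let $Z^*:=\{\gamma_y(t):y\in Z,\ -1\le t\le1\}\subset U_{j+1}$. All its points are $(P^+,\sigma,3C_2)$-regular, $Pu$ is constant on it, and $\operatorname{osc}(Z^*)\le(C_1+8\kappa)\sigma$. Hence the sets

$$\Big\{z\in Z^*:\ \langle v,u(z)\rangle=\frac{l\,t_1\sigma}{4C_1k}\Big\},\qquad l\in\mathbb Z,$$

are cells of level $j+1$ with a bounded constant, and at most $Ck$ of them are nonempty. By (3.9), $\langle v,u\circ\gamma_y\rangle$ increases by at least $t_1\sigma/(4C_1k)$ on each subinterval of length $1/k$. So $\gamma_y$ meets one of these cells there. □

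## 4. Sampling inequalities

Along each curve we use a univariate estimate of norming set type. Related estimates for equispaced points are given in [1].

**Lemma 4.1.** *Let $f$ be holomorphic with $|f|\le M$ on $\{|\zeta|<2\}$. Suppose that $X\subset[-1,1]$ meets every closed subinterval of length $1/k$. Then, for $0<\omega\le1/2$ and $n:=\lfloor\omega k/5\rfloor$,*

$$|f(0)|\le(1-\omega)^{-1}\sup_X|f|+2M(3/4)^n .$$

*Proof.* We may assume $n\ge1$, so $k\ge10$. The Taylor polynomial $p$ of $f$ of degree $n$ satisfies $|f-p|\le M2^{-n}$ on $[-1,1]$. Put $g(t):=p(t)(1-t^2)^n$, so that $g(0)=f(0)$. Let $t^*$ maximize $|g|$ on $[-1,1]$.

If $|t^*|\ge1/2$, then $|g(t^*)|\le2M(3/4)^n$. Otherwise choose $t\in X$ with $|t-t^*|\le1/k$. Bernstein's inequality gives $|g'|\le5n|g(t^*)|$ on $[-3/4,3/4]$. Therefore

$$|g(t^*)|\le|p(t)|+\omega|g(t^*)|\le\sup_X|f|+M2^{-n}+\omega|g(t^*)|.$$

The assertion follows in both cases. □

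We now come to the main result. We write $\|f\|_{H^\infty}:=\sup_{\mathbb D}|f|$.

**Theorem 4.2.** *For every $m\ge1$ there are constants $C,c>0$, depending only on $m$, $\kappa$ and $\theta$, with the following property. For every $N_S\ge1$ there is a set $\mathbb Y=\{y_i\}\subset U'$ of at most $N_S$ points such that, with*

$$\mathbb F:=\big\{y\in U':\ \|u(y)-u(y_i)\|\le C\delta_m\ \text{ for some }y_i\in\mathbb Y\big\},$$

*all bounded holomorphic functions $f$ on $\mathbb D$ satisfy*

$$\|f\|_{L^\infty(\theta U)}\le2\sup_{\mathbb F}|f|+C\exp\big(-cN_S^{1/m}\big)\|f\|_{H^\infty}.\tag{4.1}$$

*Proof.* Fix $k\in\mathbb N$. Apply Proposition 3.5 to the cell $\theta U$, then to all resulting cells, and so on up to level $m$. There are at most $Ck^j$ cells of level $j$, and hence at most $C_4k^m$ terminal sets in total. Each terminal set has oscillation at most $C\delta_m$. Let $\mathbb Y$ consist of one point from each nonempty terminal set. Then all terminal sets lie in $\mathbb F$.

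Let $M_j$ be the supremum of $|f|$ over $\mathbb F$ and all cells of level $j$. By Proposition 3.5(i), $M_m=\sup_{\mathbb F}|f|$. For $j<m$ we apply Lemma 4.1 with $\omega=1/(2m)$ to the functions $f\circ\gamma_y$ and obtain

$$M_j\le(1-\omega)^{-1}M_{j+1}+Ce^{-ck}\|f\|_{H^\infty}.$$

Since $(1-\omega)^{-m}\le2$, it follows that $M_0\le2\sup_{\mathbb F}|f|+Ce^{-ck}\|f\|_{H^\infty}$.

If $N_S\ge C_4$, we take $k=\lfloor(N_S/C_4)^{1/m}\rfloor$. If $N_S<C_4$, then (4.1) holds with any single point once $C$ is large enough. □

**Corollary 4.3.** *The set $\mathbb Y$ of Theorem 4.2 has the following properties, with constants depending only on $m,\kappa,\theta$. Put $\varrho:=\delta_m+\exp(-cN_S^{1/m})$.*

*(i) The sampling inequality (1.4) holds for all $q\in\mathbb V^\star$.*

*(ii) For every $y\in\theta U$ there are numbers $c_i$ with $\sum_i|c_i|\le2$ and $\|u(y)-\sum_ic_iu(y_i)\|\le C\varrho$. In particular, (1.5) holds.*

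*(iii) There is a linear map $L:\mathbb R^{N_P}\to\mathbb R^{mN_S}$ such that $\|u(y)-u(z)\|\le C\varrho$ for all $y,z\in\theta U$ with $Ly=Lz$.*

*Proof.* We have $\|Q\|_{H^\infty}\le\|q\|$ and $\sup_{\mathbb F}|Q|\le\max_{\mathbb Y}|Q|+C\delta_m\|q\|$. This gives (i).

By convex duality, the distance of $u(y)$ from the set $\{\sum c_iu(y_i):\sum|c_i|\le2\}$ equals $\sup_{\|q\|\le1}\big(Q(y)-2\max_{\mathbb Y}|Q|\big)$. So (ii) follows from (i).

For (iii), choose $L$ with kernel $\{h:D_{y_i}h\perp E_{y_i}\text{ for all }i\}$. For $h$ in this kernel, Lemma 3.1 gives $\|B(h)u(y_i)\|\le\kappa\varepsilon|h|$. By (ii) we get $\|B(h)u(y)\|\le C\varrho|h|$ for $y\in\theta U$. Now apply (2.2) with $h=z-y$. □

Part (iii) says that a small intrinsic dimension forces a finite noise property after a linear change of the parameters.

The set $\mathbb Y$ depends on the problem and on $m$. At an arbitrarily small loss in the power of $\delta_m$, we can cover the whole box $U$ and use a standard selection of points. The weak greedy algorithm with parameter $\gamma\in(0,1]$ repeatedly adds an element of $\mathcal M$ whose distance from the current span is at least $\gamma$ times the largest such distance. Let $W_n$ be the span after $n$ steps.

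**Corollary 4.4.** *For all $m,n\ge1$ and $0<\beta<1$,*

$$d_n(\mathcal M)\le\sup_{v\in\mathcal M}\operatorname{dist}(v,W_n)\le C\gamma^{-1}\Big(\delta_m^\beta+\exp\big(-cn^{1/m}\big)\Big),$$

*where $C,c>0$ depend only on $m$, $\kappa$ and $\beta$.*

*Proof.* Define $\theta$ by $\kappa\operatorname{arcosh}(1/\theta)=1-\sqrt\beta$. By (1.5) there is a space $W$ of dimension at most $n$ such that, on $\theta U$,

$$\operatorname{dist}(u(y),W)\le\varrho:=\min\big\{1,\,C\big(\delta_m+e^{-cn^{1/m}}\big)\big\}.$$

Let $y\in U$, let $w\perp W$ be a unit vector, and put $\ell:=\lceil\kappa\log(1/\varrho)\rceil$. By (2.6), the polynomial $t\mapsto\langle w,p_\ell(ty)\rangle$ is bounded by $2\varrho$ on $[-\theta,\theta]$. By the extremal property of the Chebyshev polynomials, its modulus at $t=1$ is at most $2\varrho\,e^{\ell\operatorname{arcosh}(1/\theta)}$. Using (2.6) again, we obtain $d_n(\mathcal M)\le C\varrho^{\sqrt\beta}$.

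For compact subsets of the unit ball of a Hilbert space, [11, Cor. 3.3] states that

$$\sup_{v\in\mathcal M}\operatorname{dist}(v,W_n)\le\sqrt2\,\gamma^{-1}d_l(\mathcal M)^{(n-l)/n}\qquad\text{for }1\le l<n.$$

We take $l=\lfloor(1-\sqrt\beta)n\rfloor$. The finitely many $n$ with $l=0$ are covered by enlarging $C$. □

These estimates are meant for fixed $m$. For large $m$ we have a mean square bound with explicit dependence on $m$. Let $y$ be uniformly distributed on $\theta U$, and put

$$\bar d_n:=\inf_{\dim W\le n}\big(\mathbb E\operatorname{dist}(u(y),W)^2\big)^{1/2}.$$

This is the error of the proper orthogonal decomposition.

**Theorem 4.5.** *There is $C=C(\kappa,\theta)$ such that, for all integers $m,k\ge1$,*

$$\bar d_n\le C\big(m\delta_m+e^{-k}\big)\qquad\text{whenever }n\ge(Cmk)^{Ck}.$$

*In particular, if $\delta_m\le Mm^{-s}$ for all $m$ and some $s>1$, then $\bar d_n\le C'\exp(-c'\sqrt{\log n})$. Here $C',c'>0$ depend only on $M,s,\kappa,\theta$.*

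*Proof.* We use the following moment inequality from [5]. For the uniform distribution on a convex body, a polynomial $p$ of degree at most $\ell$ and $t\ge2$, one has $\|p\|_{L^t}\le(Ct)^\ell\|p\|_{L^2}$ with an absolute constant $C$.

Let $\rho:=C_0\varepsilon+e^{-k}$. By Proposition 3.2, $u(\theta U)$ has a $\rho$-net $\mathcal N$ with $\#\mathcal N\le C_0^{3mk}$. For $\ell:=\lceil\kappa k\rceil$ we have $\|u-p_\ell\|\le e^{-k}$ and $\|p_\ell\|\le2$.

Let $W$ be spanned by $n$ leading eigenvectors of $\mathbb E[p_\ell\otimes p_\ell]$. This operator has trace at most $4$. Hence $\mathbb E\langle w,p_\ell\rangle^2\le4/n$ for all $w\perp W$ with $\|w\|\le1$. For each $v\in\mathcal N$ choose such a vector $w_v$ with $\langle w_v,v\rangle=\operatorname{dist}(v,W)$. Then

$$\operatorname{dist}(u(y),W)\le3\rho+\max_{v\in\mathcal N}|\langle w_v,p_\ell(y)\rangle|.$$

Put $t:=\max\{2,\log\#\mathcal N\}\le Cmk$. The $L^2$ norm of the maximum is at most its $L^t$ norm, which is bounded by $2(\#\mathcal N)^{1/t}(Ct)^\ell n^{-1/2}$. This is at most $e^{-k}$ for the stated $n$.

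For the last assertion take $m=\lceil e^{k/(s-1)}\rceil$. Then $m\delta_m\le Me^{-k}$, and the required dimension is $\exp(O(k^2))$. □

## 5. Manifold learning

We return to the reconstruction of $Q$ from inexact data, with $\|q\|\le1$. Let $\mathbb Y$ be as in Theorem 4.2. We are given numerical solutions $u_i$ with $\|u_i-u(y_i)\|\le\epsilon_{N_{\mathcal D}}$, and we put $Q_i:=q(u_i)$.

As in [6], we access the geometry of $\mathcal M$ through the residuals $r_i(y):=\|G-A(y)u_i\|$. Their squares are quadratic polynomials in $y$ determined by $u_i$. By (2.1),

$$|Q(y)-Q_i|\le\|u(y)-u_i\|\le r_i(y)\le\kappa\|u(y)-u_i\|\qquad\text{for }y\in U.\tag{5.1}$$

Thus one sample carries information on the whole convex set where its residual is small.

Let $\mathcal H$ be a normed space of holomorphic functions on $\mathbb D$ which contains $Q$ and satisfies $\|f\|_{H^\infty}\le\Gamma\|f\|_{\mathcal H}$. For $\lambda>0$ we consider

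$$J(f):=\max_i\ \max_{y\in U'}\big(|f(y)-Q_i|-r_i(y)\big)_++\lambda\|f\|_{\mathcal H}.\tag{5.2}$$

The first term is an insensitive loss whose tolerance is the residual. It takes the place of both the fidelity term and the geometric penalty in [13].

**Theorem 5.1.** *Every minimizer $\tilde Q$ of (5.2) satisfies*

$$\|\tilde Q-Q\|_{L^\infty(\theta U)}\le C\big(\delta_m+\epsilon_{N_{\mathcal D}}\big)+C\Big(\lambda+\Gamma\exp\big(-cN_S^{1/m}\big)\Big)\|Q\|_{\mathcal H},$$

*where $C,c>0$ depend only on $m,\kappa,\theta$.*

*Proof.* By (5.1) we have $J(\tilde Q)\le J(Q)=\lambda\|Q\|_{\mathcal H}$. Hence $\|\tilde Q\|_{\mathcal H}\le\|Q\|_{\mathcal H}$ and

$$|\tilde Q(y)-Q(y)|\le2\min_ir_i(y)+\lambda\|Q\|_{\mathcal H}\qquad\text{for }y\in U'.$$

On $\mathbb F$ we have $\min_ir_i\le\kappa(C\delta_m+\epsilon_{N_{\mathcal D}})$ by (5.1). Now apply (4.1) to $\tilde Q-Q$. □

We consider two choices of $\mathcal H$. In both cases minimizers exist by Montel's theorem.

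For $\mathcal H=H^\infty$ we have $\Gamma=1$ and $\|Q\|_{\mathcal H}\le1$.

The second choice is the space $\mathcal H_K$ from [13] with the kernel $K(y,z)=\prod_j(1-c_0y_jz_j)^{-1}$, where we take $c_0:=(1+1/\kappa)^{-2}$. This is the Hardy space of the polydisc of radius $1+1/\kappa$. On that polydisc $A(\Re z)\ge I/2$, so $\|Q\|_{\mathcal H_K}\le2$. The reproducing property gives $\Gamma=(1-c_0)^{-N_P/2}$.

**Corollary 5.2.** *Let $0<\epsilon\le1/2$ and $\delta_m\le\epsilon$, and choose $\lambda=\epsilon_{N_{\mathcal D}}=\epsilon$. Then the error $\|\tilde Q-Q\|_{L^\infty(\theta U)}\le C\epsilon$ is reached with*

$$N_S\le C\log^m(1/\epsilon)\quad\text{for }\mathcal H=H^\infty,\qquad N_S\le C\big(N_P+\log(1/\epsilon)\big)^m\quad\text{for }\mathcal H=\mathcal H_K,$$

*where $C=C(m,\kappa,\theta)$.*

*Proof.* In Theorem 5.1, take the smallest $N_S$ with $\Gamma\exp(-cN_S^{1/m})\le\epsilon$. □

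## 6. Concluding remarks and future directions

We showed that, for affine-parametric elliptic problems, a low-dimensional structure in the weak sense of (1.3) already implies stable sampling, linear model reduction and linear parameter reduction at polylogarithmic size. This gives a rigorous form to the geometric expectation of [13].

Three limitations remain. First, the constants in Theorem 4.2 grow very quickly with $m$, and we have not tried to optimize them. Second, we do not know whether Corollary 4.4 holds with $\beta=1$. Third, we count samples and not arithmetic operations. The scheme (5.2) needs problem-adapted points and access to residuals, and its efficient realization is open.

## Appendix

We show that the width estimates are sharp and that they depend on the structure of the equation.

**Proposition A.1.** *Let $0<\theta<1$.*

*(a) For every $m$ there are $C,c>0$ with the following property. For all $n\ge1$ and $0\le\delta\le1$, some problem (1.1) with $\kappa=2$ satisfies $\delta_m\le\delta$ and $d_n(u(\theta U))\ge c\,(\delta+\exp(-Cn^{1/m}))$.*

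*(b) For every $s>0$ there is $C>0$ with the following property. For all $n\ge2$, some problem (1.1) with $\kappa=2$ satisfies $\delta_m\le m^{-s}$ for all $m$, and $\bar d_n\ge\exp(-C\sqrt{\log n})$.*

*(c) For $m=2$ and $\theta>2^{-1/2}$, there are no constants for which (1.5) holds for all $N_P$ and all holomorphic Hilbert space valued maps $u$ with $\|u\|\le1$ on $\mathbb D$.*

*Proof.* For (a) and (b) take $\mathcal D=(-1,1)$, $G=\sqrt{3/2}$, $a_0=3/2$, and even functions $\phi_j$ with $\sum_j|\phi_j|\le1/2$. Then (1.2) holds with $\kappa=2$, and $u(y)'=-Gx/a(y,x)$. The map $v\mapsto-v'/(Gx)$ identifies the even functions in $\mathbb V$ isometrically with $L^2$ of the probability space $((0,1),3x^2dx)$. Under this identification,

$$u(y)=(3/2+y\cdot\xi)^{-1},\qquad\xi:=(\phi_1,\dots,\phi_{N_P}).$$

Since the probability space has no atoms, $\xi$ can be given any distribution on the ball $\|\xi\|_1\le1/2$. Below, $e_j$ denotes the $j$-th unit vector.

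(a) It suffices to treat the two terms separately.

First let $N_P=m$, and let $\xi$ be uniform on $[-\frac1{2m},\frac1{2m}]^m$. Then $u$ is injective, so $\delta_m=0$. Let $\dim W\le n$, $\varrho:=\sup_{\theta U}\operatorname{dist}(u,W)$ and $k:=\lceil n^{1/m}\rceil$. There is a polynomial $\pi(\xi)\perp W$ of norm one and of degree at most $k$ in each variable. Its Legendre expansion shows that its monomial coefficients have absolute sum at most $C^k$.

The function $f(y):=\langle\pi,u(y)\rangle$ is bounded by $1$ on $\mathbb D$ and by $\varrho$ on $\theta U$. The two-constants theorem, applied in each variable, gives $|f|\le\varrho^\alpha$ on $\frac12\mathbb D$ with $\alpha=\alpha(m,\theta)>0$. The Taylor coefficients of $f$ are

$$\frac23\Big(-\frac23\Big)^{|\nu|_1}\frac{|\nu|_1!}{\nu!}\,\langle\pi,\xi^\nu\rangle .$$

Cauchy's estimate therefore gives $|\langle\pi,\xi^\nu\rangle|\le\frac32\,3^{|\nu|_1}\varrho^\alpha$. Hence $1=\langle\pi,\pi\rangle\le C^k\varrho^\alpha$, that is, $\varrho\ge\exp(-Cn^{1/m})$.

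Next let $N_P=2n$. Let $\xi=e_j/2$ with probability $\delta^2/(2n)$ for each $j$, and let $\xi=0$ otherwise. Then $\|u(y)-u(0)\|\le\delta$ on $U$, so $\delta_m\le\delta$. For $y$ uniform on $\theta U$, the covariance of $u(y)$ has $2n$ equal eigenvalues whose sum is at least $c\delta^2$. Thus $d_n(u(\theta U))\ge\bar d_n\ge c'\delta$.

(b) Let $N_P=2^l$. With probability $N_P^{-2s}$, let $\xi=\frac1{2l}\sum_{j\in S}\omega_je_j$, where $S$ is a uniformly random set of $l$ indices and the $\omega_j$ are independent random signs. Otherwise let $\xi=0$. Then $\|u(y)-u(0)\|\le N_P^{-s}$ and $u$ is injective. Hence $\delta_m\le m^{-s}$ for all $m$.

Put $p:=N_P^{-2s}/\binom{N_P}{l}$. Let $\chi_S$ equal $p^{-1/2}\prod_{j\in S}\omega_j$ on the event that $\xi$ has support $S$, and zero elsewhere. These functions are orthonormal. The coefficient $f_S(y):=\langle\chi_S,u(y)\rangle$ is a multiple of an $l$-fold central difference of $t\mapsto(3/2+t)^{-1}$. The mean value theorem gives

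$$|f_S(y)|\ge\sqrt p\;\frac{l!}{2^{l+1}(2l)^l}\prod_{j\in S}|y_j| .$$

Each $f_S$ depends only on the variables in $S$ and is odd in each of them. For $y$ uniform on $\theta U$, the $f_S$ are therefore orthogonal. They have equal norms, and $\sum_S\mathbb Ef_S^2\ge e^{-Cl}$. It follows that $\bar d_n^{\,2}\ge\frac12e^{-Cl}$ whenever $2n\le\binom{2^l}{l}$. Since $\binom{2^l}{l}\ge(2^l/l)^l$, we can take $l\le C\sqrt{\log n}$.

(c) Index the parameters by $\omega\in\{-1,1\}^{2n}$. For $1\le i\le2n$, let $L_i(z)$ be the average of $\omega_iz_\omega$ over all $\omega$. Bessel's inequality gives $\sum_i|L_i(z)|^2\le1$ on $\overline{\mathbb D}$. For $k\in\mathbb N$ put

$$u(z):=\big(L_i(z)^k\big)_{i\le2n},$$

so that $\|u\|\le1$. The set $u(\theta U)$ contains all vectors $\theta^ke_i$. Hence $d_n(u(\theta U))\ge\theta^k/\sqrt2$.

On the other hand, at most one coordinate of $u(y)$ exceeds $2^{-k/2}$ in modulus. Soft thresholding at this level therefore maps $u(U)$ continuously into the union of the coordinate axes, with error at most $3\cdot2^{-k/2}$. This union is homeomorphic to a closed subset of $\mathbb R^2$, and the inverse map extends continuously to $\mathbb R^2$. Thus $\delta_2\le3\cdot2^{-k/2}$. Letting first $n$ and then $k$ tend to infinity contradicts (1.5). □
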